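# How fast can the correlation length of a finitely dependent percolation be estimated?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider stationary, finitely dependent bond percolation with uniform finite energy on $\mathbf Z^d$, $d\ge2$, observed in the box $[-n,n]^d$. If the inverse correlation length is bounded away from zero, we show that it can be estimated with error $n^{-a}$, where $a>0$ depends on the constants in these assumptions. The method of Meester and Steif gives only a logarithmic error bound. We then construct perturbations of subcritical independent percolation which show that the best possible exponent tends to zero as the range of dependence grows. It also tends to zero at range two as the density of open edges tends to zero. Without finite energy there is no uniform polynomial rate.

## 1 Introduction

A bond percolation on $\mathbf Z^d$ is a random set of nearest neighbor edges, which are called **open**, the other edges being **closed**. We always take $d\ge2$ and assume that the law $\mu$ is **stationary**, that is, invariant under all translations. The basic example is the measure $P_p$ under which edges are open independently with probability $p$.

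Let $|x|$ be the supremum norm, $B(n)=\{x:|x|\le n\}$ and $\partial B(n)=\{x:|x|=n\}$, and let '$\to$' denote connection by an open path. The **inverse correlation length** is
$$\varphi(\mu)=\lim_{n\to\infty}\frac{-\log\mu(0\to\partial B(n))}{n}.$$
We abbreviate $\varphi(P_p)$ to $\varphi(p)$. The critical probability satisfies $1/(2d-1)\le p_c\le1/2$, and $\varphi(p)>0$ for $p<p_c$; see [8].

Our aim is to find out how far the following result of Meester and Steif [10, Corollary 5.2] can be improved.

**Theorem 1.1:** *There are estimators, the $n$th depending only on the configuration in $B(n)$, which converge $P_p$ a.s. to $\varphi(p)$ for every $p$.*

Their estimator records how often translates of $\{0\to\partial B(m)\}$ occur, with $m$ of order $\log n/\log\log n$. The resulting error bound is of order $(\log m)/m$.

Someone who knows that $\mu=P_p$ can of course estimate $p$ instead. The estimator of [10] does not need this knowledge. It uses little more than the independence of distant boxes, so its natural setting is the following. Measure the distance between sets of edges by their end points, and call $\mu$ **$k$-dependent** if sets of edges at distance at least $k$ are independent. Say that $\mu$ has **finite energy $\lambda$**, where $0<\lambda\le1/2$, if the conditional probability that an edge is open, given all other edges, lies in $[\lambda,1-\lambda]$ a.s. Let $\mathcal M(k,\lambda)$ be the set of stationary measures with both properties. We assume no correlation inequality, Markov property or rotational symmetry.

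For $\gamma>0$, the best achievable error is
$$r_n(k,\lambda,\gamma)=\inf_{\hat\varphi}\ \sup\big\{E_\mu|\hat\varphi-\varphi(\mu)|:\ \mu\in\mathcal M(k,\lambda),\ \varphi(\mu)\ge\gamma\big\},$$
where the infimum is over all functions of the configuration in $B(n)$.

**Theorem 1.2:** *Let $d\ge2$.*

*(a) For all $k\ge1$, $\lambda\in(0,1/2]$ and $\gamma>0$ there is an $a>0$ such that $r_n(k,\lambda,\gamma)\le n^{-a}$ for all large $n$.*

*(b) Let $0<p<p_c$, $0<\lambda\le3^{-2^d}p$, $0<\gamma<\varphi(p)$ and $k\ge2$. Then $r_n(k,\lambda,\gamma)\ge n^{-b}$ for all large $n$, with*
$$b=C(d,p)\,\frac{\log k}{k}$$
*for a finite constant $C(d,p)$. If $p\le1/(4d)$, this also holds with*
$$b=\frac{8d(d+1)\,p}{\log(1/(2p))}.$$

So the logarithm can be replaced by a power of $n$ in each of these classes, but no one power serves for all of them. The lower bound holds even if the observer is told that $\mu$ is either $P_p$ or one specified perturbation of it, depending on $n$. We do not determine the exact exponent.

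Part (a) may be surprising, since the longest connections in the sample have length of order $\log n$. In Section 6 we show that it fails without finite energy. It also fails for the general limits of [10, Theorem 5.1].

We know of no earlier polynomial upper bound for $r_n$, and of no lower bound beyond the parametric one. Estimation in a parametric subcritical percolation model is studied in [2], and estimation of decay rates for stationary sequences in [7] and [11].

Our proofs draw on several known ideas. The description of long clusters by a renewal equation with a mass gap is due to Campanino, Chayes and Chayes [4] for independent percolation. Campanino, Ioffe and Velenik [5] treat random cluster measures by coarse graining and a Ruelle operator, and [6] is a recent development. Lemma 3.2 combines coarse graining of this kind with a local modification in the spirit of Kesten's pattern theorem [9]. Inclusion-exclusion is a standard tool for one-dependent sequences [1]. Hiding dependence in a product of many centered bits is familiar from the theory of limited independence; see [3] for its use in percolation. The main new device here is the *joint* of Section 3. It gives an exact renewal equation, with a signed kernel, whose coefficients can be estimated from the sample.

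Some further notation is needed. We write vertices as $x=(t,u)$ with $u\in\mathbf Z^{d-1}$, and call $h(x)=t$ the **level** of $x$. Edges parallel to the first unit vector $e_1$ are **horizontal** and the others are **transverse**. The **slab** $[a,b]$ is the graph induced by the vertices with level in $[a,b]$. The open cluster of $x$ is $\mathcal C(x)$, and its cluster in this slab is $\mathcal C_{[a,b]}(x)$.

A **cut point** of a cluster is a vertex which is the only vertex of the cluster at its level. For $h(x)\le h(y)$ we write $x\Rightarrow y$ if $x$ and $y$ are both cut points of $\mathcal C_{[h(x),h(y)]}(x)$, and we then call this cluster a **bridge**. Bridges can be concatenated, and a bridge splits into two bridges at any cut point.

Finally, $c$ and $C$ denote positive constants which may change from line to line. In Sections 2 to 4 all constants depend only on $d,k,\lambda$ and $\gamma$.

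## 2 Bounding connection probabilities

We begin with two routine lemmas.

**Lemma 2.1:** *If $\mu$ is stationary and $k$-dependent, then $\varphi(\mu)\in[0,\infty]$ exists, and for all $m\ge1$,*
$$|\partial B(m+k)|\ \mu(0\to\partial B(m))\ge e^{-(m+k)\varphi(\mu)}.\tag{1}$$

**Proof:** Split an open path to $\partial B(n+m+k)$ at its first visit to $\partial B(m)$ and its last visit to $\partial B(m+k)$. By $k$-dependence,
$$\mu(0\to\partial B(n+m+k))\le|\partial B(m+k)|\,\mu(0\to\partial B(m))\,\mu(0\to\partial B(n)).$$
Iteration gives (1) with the lower limit in place of $\varphi(\mu)$. Letting $m\to\infty$ then shows that the limit exists. $\square$

Let $\pi_i(n)$ be the probability that $0$ is connected to $\{x_i=n\}$ within $\{0\le x_i\le n\}$.

**Lemma 2.2:** *Let $\mu\in\mathcal M(k,\lambda)$. The limits $\varphi_i=\lim_n-n^{-1}\log\pi_i(n)$ exist and are at most $\log(1/\lambda)$. Their minimum is $\varphi(\mu)$, and*
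$$\pi_i(n)\le\lambda^{-k}e^{-n\varphi_i}.\tag{2}$$
*If $\varphi(\mu)\ge\gamma$, then also*
$$\mu(|\mathcal C(0)|\ge m)\le Ce^{-cm}.\tag{3}$$

**Proof:** Condition on the first vertex of $\{x_i=n\}$, in a fixed enumeration, which is reached in the event defining $\pi_i(n)$. Continue from it by $k$ straight open edges and then by a crossing of a further slab of width $m$. Independence of the two slabs and finite energy give
$$\pi_i(n+k+m)\ge\lambda^k\pi_i(n)\pi_i(m).$$
So $\lambda^k\pi_i(n-k)$ is supermultiplicative, which gives the limit and (2). Clearly $\pi_i(n)\ge\lambda^n$.

A path from $0$ to $\partial B(n)$ crosses a slab of width $n$ in some direction. Hence
$$\max_i\pi_i(n)\le\mu(0\to\partial B(n))\le|B(n)|\sum_i\pi_i(n),$$
and $\varphi(\mu)=\min_i\varphi_i$.

For (3), tile $\mathbf Z^d$ by cubes of side $s\ge k$. Call a cube bad if one of its vertices is connected to distance $s$. This has probability at most $Cs^{2d}e^{-\gamma s}$, and cubes with indices congruent modulo $4$ are bad independently. A cluster with $m\ge(2s+1)^d$ vertices meets only bad cubes, and these form a connected set of at least $m/s^d$ cubes. The number of connected sets of $j$ cubes containing a given cube is at most exponential in $j$. A union bound proves (3) when $s$ is a large enough constant. $\square$

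## 3 Cutting a long cluster into pieces

In this section $\mu\in\mathcal M(k,\lambda)$ and $\varphi(\mu)\ge\gamma$. We write $\pi=\pi_1$ and $R=e^{\varphi_1}$, so that $e^\gamma\le R\le1/\lambda$.

Cutting a cluster at its cut points does not produce independent pieces. For independence we must leave a gap of width $k$, and we then have to account for the event that the gap is crossed. We shall shape the gap so that this event has conditional probability close to one.

Fix the smallest integer $\ell\ge k$ such that
$$(1-\lambda^{k+1})^\ell+\big(1-\lambda^{(2k+3)^{d-1}}\big)^\ell\le\tfrac1{10}.$$
Put $D=4\ell+1$, $u_*=(k+1,0,\dots,0)\in\mathbf Z^{d-1}$ and
$$\Theta=\{(t,u):\ell\le t\le4\ell,\ |u|\le k+1\}.$$
The **axis** is the line $u=0$. We define three events at the origin, and at other vertices by translation.

* **Plug.** The axis is open from level $0$ to level $3\ell$. The transverse edges at $(t,0)$ are closed for $0\le t\le2\ell$.
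* **Socket.** The three straight segments joining $(2\ell,u_*)$, $(4\ell,u_*)$, $(4\ell,0)$ and $(D,0)$, in this order, are open. Every other edge from $\Theta$ to a vertex outside $\Theta$ of level at least $\ell$ is closed. The transverse edges at $(D,0)$ are closed.
* **Contact.** For some $t\in(2\ell,3\ell]$, the segment from $(t,0)$ to $(t,u_*)$ is open. For some $t'\in[\ell,2\ell)$, all edges of $\Theta$ from level $t'$ to level $t'+1$, other than the one on the axis, are closed.

The three events concern disjoint sets of edges. If all three occur at $v$, we say that there is a **joint** at $v$. We need the following properties.

(J1) A joint at $v$ implies $v\Rightarrow v+De_1$. Indeed, for $v=0$, the cluster $\mathcal C_{[0,D]}(0)$ contains the open segments of the plug and the socket. It is confined to the axis together with the part of $\Theta$ beyond level $t'$.

(J2) The edges of the plug at $0$ together with the half-space $\{h\le0\}$ are at distance at least $k$ from the edges of the socket at $0$ together with $\{h\ge D\}$.

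(J3) Given all edges which it does not concern, the contact event has probability at least $9/10$. This follows from finite energy and the choice of $\ell$.

Call $v$ a **junction** of a slab cluster if there is a joint at $v$ and both $v$ and $v+De_1$ are cut points of the cluster.

**Lemma 3.1:** *The levels of two distinct junctions of a cluster differ by at least $D$.*

**Proof:** Suppose that $0$ and $v$ are junctions, with $h(v)=t\in[1,4\ell]$.

CASE 1, $t<2\ell$. Since $v$ is a cut point, $v=(t,0)$. The socket at $v$ makes the edge from $(4\ell,u_*)$ to $(4\ell+1,u_*)$ open, while the socket at $0$ makes it closed.

CASE 2, $t\ge2\ell$. Now $v=(t,u_*)$. The plug at $v$ makes all transverse edges at $(4\ell,u_*)$ closed, while the socket at $0$ makes one of them open. $\square$

Let $U_n$ be the probability that $\mathcal C_{[0,n]}(0)$ reaches level $n$ and has no junction.

**Lemma 3.2:** *There is a $\delta_0>0$ such that $U_n\le Ce^{-\delta_0n}R^{-n}$.*

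**Proof:** Write $\mathcal C=\mathcal C_{[0,n]}(0)$, and let $X$ be the event that $\mathcal C$ reaches level $n$. By (3) there is an integer constant $V$ with
$$\mu(|\mathcal C|>Vn)\le C2^{-n}R^{-n}.\tag{4}$$

Let $s\ge D+2$ be an integer to be chosen, and put $N=\lfloor n/(3s+k)\rfloor$. We may assume $N\ge1$. For $0\le j<N$ let $a_j=j(3s+k)$, and consider the slabs
$$S_j=[a_j,a_j+3s],\qquad S_j'=[a_j+s,\ a_j+s+D+2].$$
Put $M_0=4V(3s+k)$ and $M=3M_0+2k$. Call $j$ **light** if $|\mathcal C\cap S_j|\le M_0$, and **narrow** if $\mathcal C\cap S_j'$ has diameter at most $M$.

*We first show that there are many narrow indices.* Let $X'$ be the event that $X$ occurs, $|\mathcal C|\le Vn$, and fewer than $N/4$ indices are narrow. On $X'$ at least $N/2$ indices are light. So at least $\lceil N/4\rceil$ indices are light but not narrow.

On $X$, the set $\mathcal C\cap S_j$ is a union of clusters of the slab $S_j$. Each of them meets a face of $S_j$, and one of them, say $\Gamma_j$, meets both faces. Choose $x_j\in\Gamma_j$ at level $a_j$.

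Suppose that $j$ is light but not narrow. Then one of these clusters meets $S_j'$ and has distance greater than $k$ from $\Gamma_j$, since otherwise $\mathcal C\cap S'_j$ would have diameter at most $3M_0+2k$. This cluster contains a crossing of the first or the last third of $S_j$. Let $y_j$ be the left end point of the crossing.

For given $x_j$ and $y_j$, the probability of having both crossings, with this separation, is at most $\pi(3s)\pi(s)$. To see this, sum over the possible values of $\Gamma_j$ and use $k$-dependence. Moreover, different slabs $S_j$ are independent.

We next count the choices of the $N$ vertices $x_j$ and of $\lceil N/4\rceil$ vertices $y_j$. They lie in a connected set which contains $0$ and has at most $Vn$ vertices. List them in the order of a depth-first tour of a spanning tree. Their increments then have total $\ell^1$ length at most $2Vn\le16VNs$. Including a label saying which vertices are $x$'s and which are $y$'s, the number of choices is at most
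$$4^Ne^{16VN}\Big(\sum_{v\in\mathbf Z^d}e^{-\|v\|_1/s}\Big)^{2N}\le(Cs^{2d})^N.$$
By (2) it follows that
$$\mu(X')\le(Cs^{2d})^N\pi(3s)^N\pi(s)^{N/4}\le\big(C's^{2d}e^{-\gamma s/4}\big)^NR^{-(3s+k)N},$$
where $C'$ does not depend on $s$. Fix $s$ so that the last bracket is at most $1/2$. Then
$$\mu(X')\le C2^{-N}R^{-n}.\tag{5}$$

*We now insert junctions at narrow indices.* Let $X_0$ be the event defining $U_n$. Take $\mathcal I\subseteq\{0,\dots,N-1\}$ and a family $\mathbf u=(u_j)_{j\in\mathcal I}$ in $\mathbf Z^{d-1}$. Let $X_0(\mathcal I,\mathbf u)$ be the event that $X_0$ occurs and that, for each $j\in\mathcal I$, the index $j$ is narrow and $(a_j+s,u_j)$ is the lexicographically first vertex of $\mathcal C$ at its level.

On this event, $\mathcal C\cap S_j'$ lies in the box
$$Q_j=\{(t,u)\in S_j':|u-u_j|\le M\}.$$
Put $v_j=(a_j+s+1,u_j)$. For each $j\in\mathcal I$, change the edges touching $Q_j$ as follows.

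* Close all edges leaving $Q_j$, except the open edges of $\mathcal C$. The latter leave through the two end faces.
* Open all edges within the two end faces, and the horizontal edges joining these faces to $v_j$ and to $v_j+De_1$.
* Open the segments required by the plug and the socket at $v_j$, and one contact segment.
* Close all remaining edges inside $Q_j$.

The two end faces of each $Q_j$ are now connected, and no new vertex outside the boxes has been attached. So the new cluster agrees with $\mathcal C$ outside the boxes, and it reaches level $n$. Each $v_j$ is a junction of it. For $j\notin\mathcal I$ nothing has changed in $S_j'$, so there is no junction at level $a_j+s+1$.

The new configuration therefore belongs to the event $X_1(\mathcal I,\mathbf u)$ that $X$ occurs and that the junctions at the levels $a_j+s+1$, $0\le j<N$, are exactly the $v_j$, $j\in\mathcal I$. Given all other edges, every pattern on the edges touching the boxes has probability at least $\eta^{|\mathcal I|}$, for a constant $\eta>0$. Hence
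$$\mu(X_1(\mathcal I,\mathbf u))\ge\eta^{|\mathcal I|}\mu(X_0(\mathcal I,\mathbf u)).$$

The events $X_1(\mathcal I,\mathbf u)$ are disjoint subsets of $X$. Summing over $\mathcal I$ and $\mathbf u$ gives
$$E_\mu\big[1_{X_0}(1+\eta)^{\#\{\text{narrow indices}\}}\big]\le\pi(n).$$
So the part of $X_0$ with at least $N/4$ narrow indices has probability at most $(1+\eta)^{-N/4}\pi(n)$. Together with (2), (4) and (5), this proves the lemma. $\square$

We can now write down the renewal equation. Let $I(x,y)$ be the event that there is a socket at $x-De_1$, a bridge from $x$ to $y$ without junctions, and a plug at $y$.

A **chain** of length $m$ is a sequence $(x_1,y_1,\dots,x_j,y_j)$ of vertices, $j\ge1$, with
$$x_1=0,\qquad h(x_i)\le h(y_i),\qquad x_{i+1}=y_i+De_1,\qquad h(y_j)+D=m.$$
Given a chain, write $I_i=I(x_i,y_i)$, and let $G_i$ be the contact event at $y_i$. Define
$$Y_m=\sum_{\text{chains of length }m}(-1)^{j-1}\,1\{I_1\cap\dots\cap I_j\cap G_1^c\cap\dots\cap G_{j-1}^c\},\qquad J_m=E_\mu Y_m.$$
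Once the levels of the $y_i$ are given, all the $I_i$ can occur for at most one chain. Hence at most $2^m$ terms are nonzero, and $|Y_m|\le2^m$.

Let $T_m$ be the probability that there is a socket at $-De_1$ and, for some $y$ of level $m-D$, a bridge from $0$ to $y$ and a plug at $y$. We put $T_m=0$ for $m<D$. We write $J(z)=\sum_mJ_mz^m$, and similarly $T(z)$ and $U(z)$.

**Proposition 3.3:** *There is a $\delta>0$ such that $|J_m|\le3(Re^\delta)^{-m}$ for all $m$. Moreover $J(R)=1$, and*
$$c\le\frac{J(z)-1}{z-R}\le C\qquad(0\le z\le R+c,\ z\ne R),\tag{6}$$
$$1+T(z)=\frac1{1-J(z)}\qquad(0\le z<R).\tag{7}$$

**Proof:** Cut the bridge in the definition of $T_m$ at all its junctions $y_1,\dots,y_{j-1}$. By Lemma 3.1 this yields a chain for which $I_1,\dots,I_j$ and $G_1,\dots,G_{j-1}$ occur.

Conversely, if these events occur, (J1) gives a bridge with junctions $y_1,\dots,y_{j-1}$. There are no others, since by Lemma 3.1 any other junction would be a junction of one of the bridges from $x_i$ to $y_i$. Therefore
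$$T_m=\sum_{\text{chains of length }m}\mu(I_1\cap\dots\cap I_j\cap G_1\cap\dots\cap G_{j-1}).\tag{8}$$

Substitute $1_{G_i}=1-1_{G_i^c}$ and expand. Wherever the term $1$ is chosen, (J2) shows that the events with index at most $i$ are independent of those with index greater than $i$. By stationarity we obtain
$$T=J+J^2+J^3+\cdots\tag{9}$$
as formal power series.

Let $A(z)=\sum_y\mu(I(0,y))z^{h(y)+D}$. Its $m$th coefficient is at most $U_{m-D}$. By Lemma 3.2, $A'(z)\le C$ on $[0,Re^{\delta_0/2}]$.

The events $I_i$ of a chain are independent, and each $G_i$ concerns edges used by none of the other events. So (J3) gives, for $z\ge0$,
$$T(z)\ge\sum_{j\ge1}\big(\tfrac9{10}\big)^{j-1}A(z)^j,\qquad\sum_m|J_m|z^m\le\sum_{j\ge1}\big(\tfrac1{10}\big)^{j-1}A(z)^j.\tag{10}$$
By (2),
$$T_m\le\pi(m-D)\le CR^{-m}\qquad(m\ge D).\tag{11}$$

The first part of (10) now forces $A(z)<10/9$ for $z<R$. The bound on $A'$ then gives a constant $\delta>0$ with $A(Re^\delta)\le2$. The second part of (10) yields the bound on $J_m$. In particular both series in (9) converge for $|z|<R$, and $(1+T)(1-J)=1$ there. This proves (7).

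Next, cut a cluster counted by $\pi(n)$ at its first and last junctions, if it has any. At the first junction retain only the socket, and at the last retain only the plug. If there is just one junction, retain neither. By (J2) the remaining events are independent, and so, coefficient by coefficient,
$$\sum_n\pi(n)z^n\le U(z)+z^DU(z)^2(1+T(z)).$$
The left side has radius of convergence $R$, and $U$ has a larger radius. Hence $T$ has radius exactly $R$. Its coefficients are nonnegative, so by Pringsheim's theorem it is singular at $R$. Since $J$ is analytic at $R$, this forces $J(R)=1$.

By (7) and (11), $1-J(z)\ge c(R-z)$ for $0\le z<R$. In particular $J'(R)\ge c$. The bound on $J_m$ gives $|J'|,|J''|\le C$ on $[0,Re^{\delta/2}]$, and (6) follows. $\square$

## 4 Estimating $\varphi$ at a polynomial rate

The plan is to estimate the first few coefficients of $J$ and then solve $J(z)=1$. The estimator uses $d$, $k$ and $\lambda$, but not $\gamma$.

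Let
$$L=\Big\lfloor\frac{\log n}{6\log(4/\lambda)}\Big\rfloor.$$
For $m\le L$, define $Y_m'$ like $Y_m$, but keep only the terms in which all $j$ bridges lie in $B(\sqrt n)$. This variable depends only on the edges in $B(\sqrt n+D+k+2)$. Let $\hat J_m$ be the average of its translates by the vertices of $B(n/2)$. For large $n$ this can be computed from the configuration in $B(n)$.

Let $\hat R_1$ be the smallest $z\in[1,2/\lambda]$ for which
$$\hat J(z):=\sum_{m\le L}\hat J_mz^m\ge1,$$
with $\hat R_1=2/\lambda$ if there is none. Define $\hat R_2,\dots,\hat R_d$ in the same way for the other coordinate directions.

Finally, put $\hat\varphi_n=0$ if some $x\in B(n/2)$ is connected to $x+\partial B(\lfloor n^{1/4}\rfloor)$. Otherwise put $\hat\varphi_n=\min_i\log\hat R_i$.

**Theorem 4.1:** *For every $\gamma>0$ there are $a>0$ and $n_0$, depending only on $d,k,\lambda,\gamma$, with the following property. If $n\ge n_0$, $\mu\in\mathcal M(k,\lambda)$, and either $\varphi(\mu)=0$ or $\varphi(\mu)\ge\gamma$, then*
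$$\mu\big(|\hat\varphi_n-\varphi(\mu)|>n^{-a}\big)\le\exp(-n^{1/5}).$$
*In particular, for every $\mu\in\mathcal M(k,\lambda)$, $\hat\varphi_n\to\varphi(\mu)$ a.s., at a polynomial rate depending on $\mu$.*

**Proof:** CASE 1, $\varphi(\mu)=0$. By (1), each connection in the last step of the definition has probability at least $cn^{-d/4}$. We can choose $cn^{3d/4}$ of them which are independent. Hence $\mu(\hat\varphi_n\ne0)\le\exp(-cn^{d/2})$.

CASE 2, $\varphi(\mu)\ge\gamma$. By (3), the probability that one of these connections occurs is at most $Cn^d\exp(-cn^{1/4})$. By Lemma 2.2, and since the coordinates can be permuted, it is enough to compare $\hat R_1$ with $R$.

If $m\le L$ and $Y_m'\ne Y_m$, then some bridge starting in $B(\sqrt n+D)$ has at least $\sqrt n/L-D$ vertices. So by (3), $|E_\mu Y_m'-J_m|\le2^mn^{-1/3}$ for large $n$.

Split $B(n/2)$ into residue classes modulo $\lfloor3\sqrt n\rfloor$. There are at most $Cn^{d/2}$ classes, and each has at least $cn^{d/2}\ge cn$ members. For large $n$, the translates of $Y_m'$ within one class are independent. Hoeffding's inequality, applied to each class, gives
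$$\mu\big(|\hat J_m-J_m|>2^{m+1}n^{-1/3}\big)\le Cn^{d/2}\exp(-cn^{1/3}).$$

Suppose that none of these deviations occurs for $m\le L$. For $0\le z\le\min(Re^{\delta/2},2/\lambda)$, Proposition 3.3 gives
$$|\hat J(z)-J(z)|\le C(4/\lambda)^Ln^{-1/3}+Ce^{-\delta L/2}\le Cn^{-2a},$$
for a constant $a>0$. By (6), $\hat J(z)<1$ for $z<R-C'n^{-2a}$, while $\hat J(R+C'n^{-2a})\ge1$. Thus $|\hat R_1-R|\le C'n^{-2a}$. Both numbers are at least $1$, so their logarithms satisfy the same bound.

The last assertion follows from the Borel–Cantelli lemma. $\square$

Both $\hat\varphi_n$ and $\varphi(\mu)$ lie in $[0,\log(2/\lambda)]$. So Theorem 1.2(a) follows after decreasing $a$.

## 5 Hiding a change in $\varphi$

We now fix $0<p<p_c$ and write $R=e^{\varphi(p)}$. Since $P_p\in\mathcal M(1,p)$, Section 3 applies to $P_p$. We shall make certain long thin connections more likely, in a way which can be noticed only by inspecting their whole length.

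Fix integers $K\ge1$, $W\ge0$ and $L\ge1$. A **bead** is a bridge from a vertex $v$ to $v+(K-1)e_1$ which stays within distance $W$ of the horizontal line through $v$. Let $\beta>0$ be the $P_p$ probability of a bead starting at a given vertex.

The **links** of a vertex $x$ are the $L+1$ edges
$$f_j(x)=\{x+jKe_1,\ x+(jK+1)e_1\},\qquad0\le j\le L.$$
Put $Z(x)=x+[0,LK]\times[-W,W]^{d-1}$, and let $|Z|$ be its number of vertices.

Take $\omega$ with law $P_p$, and independently mark each vertex with probability $1/|Z|$. Call $x$ **selected** if it is the only marked vertex of $Z(x)$. This has probability at least $1/(3|Z|)$. Call $x$ **active** if it is selected and, for each $1\le j\le L$, there is a bead in $\omega$ from $x+((j-1)K+1)e_1$ to $x+jKe_1$.

If the levels of two selected vertices differ by at most $LK$, then the horizontal lines through them are more than $W$ apart. It follows that distinct selected vertices have disjoint sets of links. It also follows that, given the marks, the set of active vertices does not depend on the links of selected vertices.

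Now resample the links of each active $x$, independently, from the law with density
$$1+\tfrac12g_x,\qquad g_x=\prod_{j=0}^L\frac{\omega(f_j(x))-p}{1-p},$$
with respect to product measure. Here $\omega(f)$ is $1$ for an open edge and $0$ otherwise. Since $p<1/2$, we have $|g_x|\le1$. Any proper subset of the links keeps its product law, while the probability that all links are open becomes $\frac32p^{L+1}$. Let $\mu_L$ be the law of the resulting configuration.

**Theorem 5.1:** *The measure $\mu_L$ belongs to $\mathcal M(k_0,3^{-2^d}p)$, where $k_0=2\max(W,K-1)+2$. It has the following properties.*

*(i) It agrees with $P_p$ on $B(n)$ when $2n\le L$. For every $n$, the total variation distance between the two measures on $B(n)$ is at most $|B(n)|(2p\beta)^L$.*

*(ii) With $\alpha=p\beta R^K$, there is a $c=c(d,p,K,W)>0$ such that*
$$\varphi(\mu_L)\le\varphi(p)-c\,\alpha^L/L.$$

**Proof:** Stationarity is clear. Let $E$ denote expectation over $\omega$ and the marks. If $\Phi$ depends on a finite set of edges $F$, then
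$$E_{\mu_L}\Phi=E\Big[\Phi\prod_{x:\text{ all links of }x\text{ lie in }F}\big(1+\tfrac12\,1\{x\text{ active}\}\,g_x\big)\Big].\tag{12}$$

Let $F$ and $F'$ be finite sets of edges at distance at least $k_0$, and put $\rho=\max(W,K-1)$. Consecutive links are at distance $K-1<k_0$. So if all links of $x$ lie in $F\cup F'$, they all lie in one of the two sets. The product in (12) for $F\cup F'$ is therefore the product for $F$ times the product for $F'$.

The factor of $x$ depends only on the marks in $Z(x)$ and the edges touching $Z(x)$. Every vertex of $Z(x)$ is within distance $\rho$ of a link of $x$. The $\rho$-neighborhoods of $F$ and $F'$ are at distance at least $2$, so no edge touches both. Hence (12) factorizes, and $\mu_L$ is $k_0$-dependent.

For finite energy, condition on the marks and fix an edge $f$. A vertex belongs to $Z(x)$ for at most $2^{d-1}$ selected $x$, so $f$ touches at most $2^d$ such sets. If we omit the resampling for these $x$, then $f$ is open with probability $p$ independently of all other edges. Restoring it multiplies the law by at most $2^d$ factors, each in $[1/2,3/2]$. So both states of $f$ have conditional probability at least $3^{-2^d}p$.

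The first statement of (i) follows from (12). For the second, the total variation distance between the old and new laws of the links of an active vertex is
$$\tfrac14E|g_x|=\tfrac14(2p)^{L+1}.$$
Only active vertices in $B(n)$ affect the law in $B(n)$, and a vertex is active with probability at most $\beta^L$. Coupling the links of each active vertex gives (i).

For (ii) we compare $\mu_L$ with a configuration $\omega^+\ge\omega$. Give each vertex an independent coin with success probability
$$q=\frac{p^{L+1}}{2(1-p^{L+1})}.$$
Obtain $\omega^+$ from $\omega$ by opening all links of each active vertex whose coin succeeds. The links of an active vertex are then all open with probability $\frac32p^{L+1}$. So we can couple $\omega^+$ with a configuration $\omega'$ of law $\mu_L$ such that the two agree off the links of active vertices, and such that the links of an active vertex are all open in one exactly when they are all open in the other.

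The only open edges which can leave a bead of an active $x$ are the two adjacent links. Hence a self-avoiding open path which uses a link of $x$, and has neither end in a bead of $x$, uses all links of $x$. A self-avoiding $\omega^+$-open path is therefore $\omega'$-open, except within distance $\Delta=LK+W+1$ of its ends.

Let $\pi^+(n)$ be the probability that $0$ is connected to level $n$ in $\omega^+$. We have shown that
$$\pi^+(n)\le|B(\Delta)|\,\mu_L(0\to\partial B(n-2\Delta))\qquad(n>2\Delta).$$
Consequently
$$\sum_n\pi^+(n)z^n<\infty\qquad\text{for }0<z<e^{\varphi(\mu_L)}.\tag{13}$$

Call $x$ a **shortcut** if it is active, its coin succeeds, and $f_0(x)$ is closed in $\omega$. The probability $w$ of this satisfies
$$w\ge\frac{\beta^Lq(1-p)}{3|Z|}\ge\frac{c\,(p\beta)^L}{L}.$$
Put $m=LK+1$. For vertices $y_1,\dots,y_j$ with $h(y_j)=n$, consider the event that $y_1,\dots,y_{j-1}$ are shortcuts and that, in $\omega$,
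$$0\Rightarrow y_1,\quad y_1+me_1\Rightarrow y_2,\quad\dots,\quad y_{j-1}+me_1\Rightarrow y_j.$$
This event implies that $0$ is connected to level $n$ in $\omega^+$. Its constituents depend on disjoint sets of edges, marks and coins, so they are independent.

For fixed $n$ these events are disjoint. Indeed, if $j=1$, the $\omega$-cluster of $0$ in $\{h\ge0\}$ reaches level $n$. If $j>1$, it does not, and $y_1$ is its unique vertex of largest level, because $f_0(y_1)$ is closed. The same argument then determines $y_2$, and so on.

With $\Lambda(z)=\sum_yP_p(0\Rightarrow y)z^{h(y)}$, we conclude that
$$\sum_n\pi^+(n)z^n\ge\sum_{j\ge1}\Lambda(z)^j(wz^m)^{j-1}.\tag{14}$$
Now $\Lambda(z)\ge z^{-D}T(z)$ and $\Lambda(z)\ge\Lambda(0)>0$, where $D$ and $T$ are those of $P_p$. So (6) and (7) give $\Lambda(Re^{-\epsilon})\ge c/\epsilon$ for all $\epsilon>0$. For $z=Re^{-\epsilon}$ with $\epsilon m\le1$, it follows that
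$$wz^m\Lambda(z)\ge\frac{c\,\alpha^L}{L\epsilon}.$$

Concatenating beads and open edges shows that $\pi(jK)\ge(p\beta)^j$, so $\alpha\le1$. We may thus take $\epsilon=c'\alpha^L/L$, with $c'$ so small that $\epsilon m\le1$ and $wz^m\Lambda(z)\ge1$. Then (14) diverges, and (13) gives (ii). $\square$

The standard two-point argument turns this into a lower bound.

**Corollary 5.2:** *Let $k\ge k_0$, $0<\lambda\le3^{-2^d}p$, $0<\gamma<\varphi(p)$ and*
$$b>b_0:=(d+1)\frac{\log(1/\alpha)}{\log(1/(2p\beta))}.$$
*Then $r_n(k,\lambda,\gamma)\ge n^{-b}$ for all large $n$.*

**Proof:** Take
$$L=\Big\lceil\frac{(d+1)\log n}{\log(1/(2p\beta))}\Big\rceil.$$
By (i), the total variation distance on $B(n)$ is at most $3^d/n$. By (ii), $\varphi(p)-\varphi(\mu_L)\ge4n^{-b}$ for large $n$.

Since $\gamma<\varphi(p)$, there is a fixed $m$ with
$$|\partial B(m+k)|\,P_p(0\to\partial B(m))\le e^{-\gamma(m+k)}.$$
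By (i) and (1), $\varphi(\mu_L)\ge\gamma$ once $L\ge2m$. So both measures occur in the definition of $r_n$. For any estimator $\hat\varphi$ and large $n$, the triangle inequality gives
$$E_{P_p}|\hat\varphi-\varphi(p)|+E_{\mu_L}|\hat\varphi-\varphi(\mu_L)|\ge4n^{-b}(1-3^d/n)\ge2n^{-b}.\qquad\square$$

It remains to choose the beads.

**Proof of Theorem 1.2(b):** CASE 1, small beads. Take $K=1$ and $W=0$, so that $k_0=2$. A bead is a single vertex whose transverse edges are closed, and $\beta=(1-p)^{2d-2}$. This gives a finite $b_0$ for every $p<p_c$.

Suppose that $p\le1/(4d)$. Counting paths gives
$$\sum_n\pi(n)z^n\le\sum_{j\ge0}\big(p(z+z^{-1}+2d-2)\big)^j,$$
which is finite for $z=1/p-2d$. Hence $pR\ge1-2dp$, and
$$\log(1/\alpha)\le-(2d-2)\log(1-p)-\log(1-2dp)<8dp.$$
Thus $b_0<8d(d+1)p/\log(1/(2p))$, which proves the second assertion.

CASE 2, large beads. Here constants depend only on $d$ and $p$. By (11), the numbers $t_m=T_mR^m$ are bounded. By (6) and (7),
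$$\sum_mt_me^{-m/N}\ge cN$$
for large $N$. For a sufficiently small constant $\eta$, the terms with $m<\eta N$ or $m>N/\eta$ contribute at most half of this. So some $m\in[\eta N,N/\eta]$ has $t_m\ge c'$.

With $r=m-D$, the probability of a bridge from $0$ to level $r$ is therefore at least $cR^{-r}$. By (3), at least half of this comes from bridges with at most $Vr$ vertices, for a large integer constant $V$. Hence, for some $y$ of level $r$, such a bridge from $0$ to $y$ has probability at least $cr^{1-d}R^{-r}$.

Reflect this event in the hyperplane of level $r$. The event and its reflection share only the transverse edges at $y$, which both require to be closed. So the probability that both occur is at least the product of their probabilities. Together they produce a bead with $K=2r+1$ and $W=Vr$. Hence
$$cr^{2-2d}R^{-2r}\le\beta\le\pi(2r)\le CR^{-2r}.$$

For large $N$ this gives $\alpha\ge K^{-2d}$ and $2p\beta\le R^{-K/2}$, so that
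$$b_0\le\frac{4d(d+1)\log K}{\varphi(p)K}.$$
Also $K\ge cN$ and $k_0\le CN$. Taking $N=\lfloor k/C\rfloor$ proves the first assertion for all large $k$. The remaining $k\ge2$ are covered by Case 1 after increasing $C(d,p)$. $\square$

## 6 Estimating other limits

Theorem 5.1 of [10] applies to general sequences of events $A_n$. The polynomial rate does not extend that far, because it needs enough room to build joints.

Let $A_n$ be the event that the straight segment from $0$ to $ne_1$ is open, and put
$$\psi(\mu)=\lim_{n\to\infty}\frac{-\log\mu(A_n)}n.$$
For $\mu\in\mathcal M(k,\lambda)$ this limit exists by the argument of Lemma 2.2.

**Proposition 6.1:** *In each of the following problems, every estimator based on $B(n)$ has worst case expected error at least $c(d)/\log n$, for large $n$:*

*(i) estimating $\psi$ over $\mathcal M(2,3^{-2^d}/4)$;*

*(ii) estimating $\varphi$ over all stationary $2$-dependent measures with $1\le\varphi\le2$.*

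**Proof:** Use the construction of Section 5 with $p=1/4$, $K=1$ and $W=0$, but declare every selected vertex active. The proofs of $2$-dependence, finite energy and Theorem 5.1(i) remain valid, with $\beta$ replaced by $1$.

By (12), $\mu_L(A_m)=4^{-m}E[(3/2)^{N_m}]$, where $N_m$ counts the selected vertices all of whose links lie in the segment. We have $N_m\le m/(L+1)$ and $EN_m\ge(m-L)/(3L+3)$. By Jensen's inequality,
$$\frac{\log(3/2)}{3(L+1)}\le\psi(P_{1/4})-\psi(\mu_L)\le\frac{\log(3/2)}{L+1}.$$
Take $L=\lceil(d+1)\log_2n\rceil$. The total variation distance on $B(n)$ is at most $3^d/n$, and (i) follows as in Corollary 5.2.

For (ii), close all transverse edges in both configurations. This preserves stationarity and $2$-dependence, and does not increase the total variation distance. The new values of $\varphi$ are the old values of $\psi$, and these lie in $[1,2]$. $\square$
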